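# Empowerment Perceives Whole Subsystems: Beliefs and Causal Models from Control under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with noisy sensors cannot read the control-relevant state from its observations; it has to infer it. We ask whether maximizing empowerment forces this inference, and how much of the world the agent must then model. We study finite, stochastic, partially observed environments with invertible, mixing dynamics and noisy sensors. Under explicit regularity conditions, such an environment splits uniquely into independent subsystems, and empowerment treats each subsystem as a whole. If a subsystem contributes to empowerment at all, the memory of every optimal agent determines the entire Bayesian posterior over it. The agent's skill discriminator also determines the subsystem's hidden states and its dynamics under every action. A subsystem that has its own sensor and contributes nothing can be ignored completely. The results extend to approximately optimal agents and need no information bottleneck, genericity or faithfulness assumption. For networks of binary features, the subsystems are the connected components of the causal graph, and the discriminator determines the graph of every component that contributes.

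## 1 Introduction

Reinforcement learning (RL) agents rarely see the variables that they control. They see noisy measurements of those variables, mixed with measurements of things that do not matter. A useful representation must accumulate evidence about the former and discard the latter, preferably before any task is specified.

Bastankhah, Broderick and Eysenbach (2026) propose that *empowerment*, the objective of mutual information skill learning (MISL), produces such representations. In fully observed environments, they show that suitably minimal MISL representations ignore control-irrelevant features. Whether anything important is lost is less settled. Their completeness result requires deterministic dynamics, and they give a stochastic counterexample. They leave two problems open: whether the representations reveal causal structure, and what happens under partial observability. We take these up together: *what must an agent know about a hidden world in order to maximize its empowerment?*

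There are reasons to expect that it needs to know very little. A MISL agent never predicts an observation. It only computes the odds between a few skills of its own choosing. It may use just two skills, and some actions may never be used. Uncontrollable variables may affect those odds only remotely.

We show that this appearance is misleading. Our main tool is the algebraic group generated by Bayesian updating. Its simple factors turn out to be the independent subsystems of the environment. Within one subsystem, no partial summary of the belief can be updated recursively and still deliver a nonconstant odds ratio. An agent that needs anything about a subsystem therefore needs all of it.

The contributions are as follows.

1. Every regular environment has a unique finest decomposition into subsystems. No factorization is assumed (Section 4).
2. The forward representation of every optimal agent determines the Bayesian belief over each subsystem that is essential to its empowerment. The squared decoding error is at most linear in the agent's suboptimality (Section 5.1).
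3. We give the converse. When controllable subsystems do not compete for actuators and distractors have their own sensors, the minimal forward representation is exactly the belief over the controllable subsystems (Section 5.2).
4. The discriminator identifies the hidden dynamics of every essential subsystem and, for binary features, its causal graph (Section 5.3).

## 2 Related Works

**Empowerment and mutual information skill learning.** Empowerment is due to Klyubin et al. (2005). Variational versions train a discriminator on final states (Gregor et al., 2016) or on trajectories (Achiam et al., 2018). Levy et al. (2025) argue that empowerment favors sufficient statistics. Reizinger et al. (2025) prove identifiability for a particular parameterization under a distributional assumption on skills. Csaky (2026) shows that empowerment can be large while a hidden variable stays unidentified, so positive results need hypotheses. Our questions, and the notion of a forward representation, come from Bastankhah et al. (2026).

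**Invariant representation learning.** Multi-step inverse models recover the controllable state under deterministic or nearly deterministic dynamics (Efroni et al., 2022; Lamb et al., 2023). Wu et al. (2024) extend this to partial observability. They assume deterministic dynamics and a state that can be decoded from finite windows of the past and of the future. Here the dynamics are stochastic and no window reveals the state. Hutter and Hansen (2022) study when inverse models determine fully observed dynamics. Mattila et al. (2020) identify a hidden Markov model from its filter, whereas we have access only to odds between skills.

**World models inside agents.** Richens and Everitt (2024), Richens et al. (2025) and Nayebi (2026) extract models or predictive states from agents that succeed across a family of distribution shifts or diagnostic tasks. Nayebi covers partial observability. In those results the task family supplies the measurements. Our agent has one reward-free objective and chooses its own measurements.

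**Factored filters.** Our notion of decomposition is a controlled version of the conditional independence of Shai et al. (2026), who show that it permits factored beliefs. Boyd et al. (2025) also study modular decompositions of world models. Attaching a Lie algebra to a filter goes back to Brockett and Clark (1980). We use one known fact about representations whose weights have multiplicity one (Howe, 1995), and include its short proof.

## 3 Preliminaries

An environment $\mathcal M$ has finite sets of hidden states $S$ (with $|S|\ge2$), actions and observations. It has an initial distribution $b_0$, transition matrices $T_a$ and a sensor $\Omega(o\mid s)$. At each step the agent acts, the state moves, and the new state emits an observation.

Distributions are row vectors, and $\mathbf 1$ is the all-ones column. Let $D_o=\operatorname{diag}\Omega(o\mid\cdot)$. For a history, or *word*, $h=(a_1,o_1)\cdots(a_t,o_t)$, put

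$$M_h=T_{a_1}D_{o_1}\cdots T_{a_t}D_{o_t},\qquad b(h)=\frac{b_0M_h}{b_0M_h\mathbf 1}.$$

The *belief* $b(h)$ is the posterior over the current state.

**Unsupervised skill learning.** Fix a horizon $n\ge1$. A *skill* $z$ is a deterministic rule that chooses each of the next $n$ actions from the observations received since it started. Its *outcome* is $o^+=F(o_1,\dots,o_n)$ for a fixed map $F$ onto a set of outcomes. The *sequence objective* takes $F$ to be the identity. Taking $F=o_n$ gives the analogue of the $n$-step objective of Bastankhah et al.

Let $u(z,o_{1:n})$ be the word produced when $z$ receives $o_{1:n}$. From belief $b$, the outcome $o^+$ has probability $b\,\ell_z(o^+)$, where

$$\ell_z(o^+)=\sum_{o_{1:n}:\,F(o_{1:n})=o^+}M_{u(z,o_{1:n})}\mathbf 1 .$$

For a prior $p$ over skills, let $I_b(p)$ be the mutual information between skill and outcome. The empowerment is $\mathcal E(b)=\max_pI_b(p)$.

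**Agents.** An agent has a forward representation $\phi(h)$, a skill prior $p(z\mid\phi)$ and a discriminator $q(z\mid\phi,o^+)$. We require only that $\phi$ be a memory state: $\phi(h\,(a,o))$ is a function of $\phi(h)$, $a$ and $o$. The agent's *gap* at $h$ is

$$
\begin{aligned}
\delta(h)&=\mathcal E(b(h))-\mathbb E\log\frac{q(Z\mid\phi(h),O^+)}{p(Z\mid\phi(h))}\\
&=\big[\mathcal E(b(h))-I_{b(h)}(p)\big]+\mathbb E\,\mathrm{KL}\big(q^*(\cdot\mid h,O^+)\,\|\,q(\cdot\mid\phi(h),O^+)\big),
\end{aligned}\tag{1}
$$

where $q^*$ is the Bayes posterior for the agent's prior. Both terms are nonnegative. The agent is *optimal* if $\delta\equiv0$.

## 4 Forward Representations and Subsystems

Bayes' rule gives

$$q^*(z\mid h,o^+)\ \propto\ p(z\mid\phi(h))\;b(h)\,\ell_z(o^+).\tag{2}$$

Thus the forward message $b(h)$ and the backward messages $\ell_z(o^+)$ of hidden Markov inference are sufficient forward and backward representations. The question is how much of $b(h)$ is necessary.

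**Definition 4.1 (Minimal representation).** A function $\phi^*$ of the history is the *minimal forward representation* if some optimal agent uses it, and it is a function of the forward representation of every optimal agent.

We do not assume that agents are minimal, or that $\phi^*$ exists.

**Definition 4.2 (Decomposition).** A *decomposition* is an identification $S=S_1\times\dots\times S_r$, with every $|S_i|\ge2$, such that

$$T_a(s,s')=\prod_iT^i_a(s_i,s_i'),\qquad \Omega(o\mid s)=\prod_i\omega_i(o,s_i)\tag{3}$$

for stochastic matrices $T^i_a$ and positive functions $\omega_i$. A *shuffle* is defined in the same way with $T^i_a(s_{\sigma_a(i)},s'_i)$ in place of $T^i_a(s_i,s'_i)$, where the permutations $\sigma_a$ are not all the identity.

**Assumption 4.3 (Regular environment).**

- **(A1)** Every $T_a$ is invertible, and some product $P$ of transition matrices has all entries positive.
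- **(A2)** Every $\Omega(o\mid s)$ is positive, and different states have different observation distributions. There is a blank observation $\bot$ whose probability does not depend on the state.
- **(A3)** The environment has no shuffle.

Conditions (A1) and (A3) hold for almost all dynamics. They also hold whenever the states communicate and $T_a(s,s)>1/2$ for all $a,s$, as when a continuous-time system is sampled quickly. In that case diagonal dominance gives invertibility, and the product of all the $T_a$ is primitive. A shuffle would give two values of one coordinate probability above $1/2$ each.

Condition (A2) allows a sensor that reports a single noisy bit, however large $S$ is. An agent can create blanks by dropping frames at random, as in the flickering environments of Hausknecht and Stone (2015). Environments are regular from now on unless stated otherwise.

**Theorem 4.4 (Subsystems).** *There is a decomposition from which every other decomposition is obtained by grouping factors and relabeling their values.*

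Proof in Appendix A.

We call its factors the *subsystems*. Write $M_h=\bigotimes_iM^i_h$, let $b_i$ be the marginal of $b$ on $S_i$, and let the index $-i$ denote all other subsystems. Subsystem $i$ is *controllable* if $T^i_a$ depends on $a$.

Let $\pi$ be the stationary distribution of $P$. A belief is *steady* if it equals $\pi M_u/(\pi M_u\mathbf 1)$ for some word $u$. Steady beliefs are products over subsystems. If $b_0=\pi$, they are exactly the beliefs that occur.

**Definition 4.5 (Essential subsystem).** A *test* is a triple $\tau=(z,z',o^+)$. Its odds at belief $b$ are $b\,\ell_z(o^+)/b\,\ell_{z'}(o^+)$.

- The test *depends on* $i$ if, for some steady $b$, its odds at $\beta\otimes b_{-i}$ are a nonconstant function of the distribution $\beta$ on $S_i$.
- A prior *probes* $i$ if its support contains both skills of such a test.
- Subsystem $i$ is *essential* if, at some steady belief, every optimal prior probes $i$.

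For the sequence objective, a test with words $u,u'$ depends on $i$ exactly when $M^i_u\mathbf 1$ and $M^i_{u'}\mathbf 1$ are not proportional. In particular, no such test depends on an uncontrollable subsystem. Section 5.2 gives operational criteria for being essential.

## 5 Theoretical Results

Section 5.1 shows which histories an agent cannot alias. Section 5.2 shows what it can ignore. Section 5.3 shows that the discriminator contains a causal model.

### 5.1 Aliasing in forward representations

Being essential is a weak requirement. It concerns a single belief, and one odds ratio suffices to meet it. It nevertheless constrains the representation at every history.

**Theorem 5.1 (Essential subsystems are tracked completely).** *Fix any $n$ and $F$, and let subsystem $i$ be essential. There are a finite set $W$ of words and a constant $K$ such that, for every agent and all histories with $\phi(h)=\phi(h')$,*

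$$\|b_i(h)-b_i(h')\|_2^2\ \le\ K\sum_{v\in W}\big[\delta(hv)+\delta(h'v)\big].$$

*In particular, the forward representation of every optimal agent determines $b_i(h)$.*

**Corollary 5.2 (Beliefs can be probed).** *Let histories $H_t$ be collected by a policy that always gives each action probability at least $\rho>0$. There are $K'$ and $L$, independent of $t$ and of the agent, such that*

$$\mathbb E\,\big\|b_i(H_t)-\mathbb E[b_i(H_t)\mid\phi(H_t)]\big\|_2^2\ \le\ K'\max_{0\le k\le L}\mathbb E\,\delta(H_{t+k}).$$

Proofs in Appendix B.

**Implication.** The belief $b_i$ is the joint posterior over every variable in the subsystem, including those that the agent cannot affect. A small average MISL gap forces the agent to encode it.

**Geometric intuition.** Two different beliefs span a plane. So do the two likelihood vectors of a test. If the agent aliases the beliefs, then after every common continuation they must give the same odds. This says that the pairing between the two planes stays degenerate under the group generated by Bayesian updating. On one subsystem, that group can push any two planes toward a standard pair whose pairing is nondegenerate. Hence the beliefs cannot differ.

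The requirement that all states look different can be traded for genericity.

**Proposition 5.3 (Aliased sensors).** *Fix any sensor that is positive, has a blank, and is not the same in all states. For Lebesgue-almost all dynamics, Theorem 5.1 and Corollary 5.2 hold with $S$ as the only subsystem.*

Proof in Appendix B.

### 5.2 Invariance to control-irrelevant subsystems

This subsection uses the sequence objective and $b_0=\pi$.

Split the subsystems into groups $X$ and $E$, and write $s=(x,e)$. Call $E$ *detachable* if there is a map $o\mapsto\bar o$ such that

$$\Omega(o\mid x,e)=\Omega_X(\bar o\mid x)\,\Omega_E(o\mid\bar o,e),$$

where both factors are probability kernels and the second is supported on the observations that map to $\bar o$. For example, $\bar o$ may be an image with its background removed. Let $\mathcal E_X$ be the empowerment of the environment with state $x$ and sensor $\Omega_X$.

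**Theorem 5.4 (All or nothing).** *If subsystem $i$ is detachable, the following are equivalent.*

1. *Removing its sensor lowers empowerment: $\mathcal E_{-i}(b_{-i}(h))<\mathcal E(b(h))$ for some $h$.*
2. *It is essential.*
3. *The forward representation of every optimal agent determines $b_i(h)$ at every history.*

*If these conditions fail, some optimal agent never reads that sensor.*

**Corollary 5.5 (The minimal representation).** *Let $X$ consist of the controllable subsystems, and suppose the group of all others is detachable. Suppose that $n\ge|S_i|$ for all $i\in X$, and that one of the following holds.*

- *$X$ is a single subsystem.*
- *Each $i\in X$ has its own actuator and sensor: actions and reduced observations are tuples $(a_i)$ and $(\bar o_i)$ ranging over product sets, $T^i_a$ depends only on $a_i$, and $\Omega_X(\bar o\mid x)=\prod_i\Omega_i(\bar o_i\mid s_i)$.*

*Then the minimal forward representation exists and equals $b_X(h)$.*

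Proofs in Appendix C.

**Implication.** The belief $b_X$ is a sufficient statistic for maximizing any reward that depends on $x$ (Åström, 1965). Every optimal agent therefore carries a representation that supports all such tasks, and it needs to carry nothing else.

### 5.3 Capturing the causal structure

Consider a second regular environment $\mathcal M'$ with the same actions, observations and blank. Say that it *contains a copy* of subsystem $i$ if it has a subsystem $j$ such that, after relabeling the values of $j$,

$$T'^{\,j}_a=T^i_a\quad\text{for all }a,\qquad \omega'_j(o,\cdot)\propto\omega_i(o,\cdot)\quad\text{for all }o.$$

The constants of proportionality do not affect Bayesian updating. They cannot be identified, since they include the frequencies of any independent symbol appended to each frame.

**Theorem 5.6 (The discriminator determines the model).** *Use the sequence objective, and let subsystem $i$ of $\mathcal M$ be essential.*

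*(a) Suppose an agent is optimal in $\mathcal M$, and its discriminator is also the Bayes posterior for its prior in $\mathcal M'$ at every history. Then $\mathcal M'$ contains a copy of subsystem $i$. No bound on the size of $\mathcal M'$ is needed.*

*(b) Let $\mathcal K\ni\mathcal M$ be a compact semialgebraic family of regular environments on $S$. There are finitely many histories and constants $K,\theta>0$ with the following property. Suppose that on these histories an agent has gap at most $\varepsilon$ in $\mathcal M$, and its discriminator is entrywise within $\varepsilon$ of the Bayes posterior of $\mathcal M'\in\mathcal K$. Then the parameters of $\mathcal M'$ are within $K\varepsilon^\theta$ of a member of $\mathcal K$ that contains a copy of subsystem $i$.*

*Part (a) holds for every outcome map $F$ if $\mathcal M$ and $\mathcal M'$ each consist of one subsystem and have equally many states.*

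**Implication.** The agent determines the number of hidden states of the subsystem and the effect of every action on every one of them. This includes actions that no optimal skill takes, because the memory must be updated correctly after those actions too.

To express this with causal graphs, call an environment a *binary network* if three conditions hold. Its states are tuples of binary features. Next-step features are independent given the state and action. Each feature has an independent sensor with its own blank. Draw an edge from one feature to another when the next value of the second depends on the current value of the first.

**Corollary 5.7 (Causal graphs).** *In a regular binary network, the subsystems are the connected components of the graph, with edge directions ignored. Suppose one agent is optimal for the sequence objective in two such networks, with the same feature set, sensor alphabets and blanks. Then each essential component of the first is a component of the second. It has the same directed edges and the same transition probabilities, up to exchanging the two values of individual features.*

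Proofs in Appendix D.

## 6 Didactic Examples

Three small examples show where the results apply. We report no experiments.

**RQ1. Which uncontrollable features are represented?** Use the features $(y,w,e)$ of Bastankhah et al., taken to form a regular binary network, with the sequence objective, $b_0=\pi$ and $n\ge8$. The action and $w$ both affect $y$.

If $e$ is isolated, Corollaries 5.5 and 5.7 show that the minimal representation is the joint posterior of $(y,w)$. So $w$ is captured, as any chain of uncontrollable causes behind it would be for large enough $n$.

Now add an edge $w\to e$. The minimal representation becomes the joint posterior of $(y,w,e)$. With noisy sensors, $e$ is evidence about $w$, and using that evidence requires tracking $e$ itself.

**RQ2. Does sensor noise matter?** Keep the edge $w\to e$, reveal the state exactly, and take $n=1$. The factor $p(e'\mid e,w)$ cancels from the skill posterior, so an optimal agent can use $\phi=(y,w)$. It tracks only part of a connected component. Some condition such as (A2) is therefore necessary.

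**RQ3. Can a controllable subsystem be ignored?** Yes, if subsystems compete for an actuator. Take two unconnected binary features, $n=1$, and actions $+,-,0$. Actions $+$ and $-$ set the first feature to $1$ and $0$, respectively, with probability $1/4$. Action $0$ acts on it as their average. The second feature follows a lazy irreducible chain.

If that chain ignores the action, the outcome law of $0$ is the midpoint of the other two. By strict convexity, its divergence from the optimal outcome law is below $\mathcal E(b)$, with a margin uniform in $b$. Now let $0$ perturb the second feature slightly. The margin persists, so no optimal prior uses $0$. The second feature is controllable but not essential. The unused interior action is also the mechanism in the stochastic counterexample of Bastankhah et al.

## 7 Conclusion

An empowerment-maximizing agent is asked only to tell its own skills apart. In a regular hidden world, doing so requires full Bayesian inference over every subsystem that contributes to its empowerment, and it fixes the causal model of that subsystem. The boundary of a control-centric world model is thus set by independence between subsystems.

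**Limitations.** The constants depend on the environment and are not explicit, and we give no efficient algorithm or sample complexity bound. The guarantees require accuracy on exploratory histories as well as on those produced by the agent's own skills. We do not treat continuous states, singular transitions, noiseless sensors or the discounted objective. For states with identical observation distributions we have only the generic Proposition 5.3.

## Appendix A. The Group Generated by Bayesian Updating

### A.1 Background

We work over $\mathbb C$ and use these standard facts (Borel, 1991; Humphreys, 1972).

- **(F1)** The Zariski closure of a submonoid of $GL(V)$ is a group $G$. Its identity component $G^\circ$ is an irreducible variety and an open normal subgroup of finite index. It has the same invariant subspaces as its Lie algebra.
- **(F2)** A Lie algebra that contains the scalars and acts irreducibly on $V$ equals $\mathbb CI\oplus\mathfrak s$, where its traceless part $\mathfrak s$ is semisimple. The space $V$ is a tensor product of irreducible modules of the simple ideals of $\mathfrak s$.
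- **(F3)** A connected solvable group acting on a nonempty projective variety has a fixed point.
- **(F4)** The Borel subalgebras of a simple Lie algebra are conjugate, and each stabilizes exactly one line in an irreducible module. If the highest weight is a positive multiple $m\varpi_\alpha$ of a fundamental weight, the stabilizer of that line is the maximal parabolic subgroup attached to $\alpha$. Two different maximal parabolic subgroups containing a common Borel subgroup generate the group.

Let $V=\mathbb C^S$, and let $G$ be the closure in $GL(V)$ of $\{cM_h:c\in\mathbb C^\times,\ h\text{ a word}\}$. Write $\mathfrak g$ for its Lie algebra. Since $D_\bot$ is scalar, $G$ contains every $T_a$, and hence every $D_o$. Replacing $P$ by a power, we assume $P\in G^\circ$.

### A.2 Simple factors are subsystems

**Lemma A.1.** *There is a decomposition $S=S_1\times\dots\times S_r$ for which*

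$$G^\circ=\mathbb C^\times\cdot(L_1\otimes\dots\otimes L_r).$$

*Each $L_i$ is a connected group with simple Lie algebra $\mathfrak s_i$. It acts irreducibly on $V_i=\mathbb C^{S_i}$, and its highest weight is a multiple of one fundamental weight.*

*Proof.* **Step 1: a diagonal element.** Some power $D_o^k$ lies in $G^\circ$. A polynomial evaluated at $D_o^t$ is a linear combination of real exponentials in $t$. If it vanishes at all multiples of $k$, it vanishes identically, by the Vandermonde determinant. So $D_o^t\in G^\circ$ for all real $t$, and $\log D_o\in\mathfrak g$. By (A2), some linear combination $Y$ of the matrices $\log D_o$ has distinct diagonal entries.

**Step 2: irreducibility.** A $G^\circ$-invariant subspace is $Y$-invariant, so it is spanned by coordinate vectors. It is also invariant under the positive matrix $P$, so it is $0$ or $V$. By (F2), $\mathfrak g=\mathbb CI\oplus\bigoplus_i\mathfrak s_i$ and $V\cong\bigotimes_iV_i$.

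**Step 3: the state space factors.** The traceless part of $Y$ lies in a Cartan subalgebra $\mathfrak h=\bigoplus_i\mathfrak h_i$. This subalgebra commutes with $Y$, so it is diagonal, and its weight spaces are exactly the coordinate lines. Hence all weights of each $V_i$ have multiplicity one.

Let $S_i$ be the set of weights of $V_i$. Then $S=\prod_iS_i$, and each coordinate vector is a nonzero multiple of the corresponding product of weight vectors.

We can make all these multiples equal to one. The matrices $P^k$ are tensor products, and so is their limit $\mathbf 1\pi$. Thus $\mathbf 1=\bigotimes_iu_i$, where no weight coordinate of any $u_i$ vanishes. Rescale the weight vectors so that each $u_i$ is their sum. Comparing the two expansions of $\mathbf 1$ shows that the multiples are now one. The identification $V=\bigotimes_i\mathbb C^{S_i}$ is therefore the standard one.

**Step 4: the sensor and dynamics factor.** Each $\log D_o$ lies in $\mathfrak g$ and commutes with $\mathfrak h$, so it lies in $\mathbb CI\oplus\mathfrak h$. Taking real parts writes $\log\Omega(o\mid s)$ as a sum of real functions of the individual $s_i$.

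Conjugation by $T_a$ permutes the ideals $\mathfrak s_i$. It therefore permutes the associative algebras $\operatorname{End}(V_i)$ that they generate. Isomorphisms of matrix algebras are induced by linear isomorphisms, so

$$T_a(s,s')=\prod_iA_i(s_{\sigma(i)},s_i')$$

for a permutation $\sigma$ and invertible matrices $A_i$. Since $T_a\mathbf 1=\mathbf 1$, we may scale them so that $A_i\mathbf 1=\mathbf 1$. Each $A_i$ is then a marginal of $T_a$, hence stochastic. By (A3), $\sigma$ is the identity. This proves (3).

**Step 5: the highest weight.** Let $v$ be a highest weight vector of $V_i$, and suppose its weight has positive labels at two nodes of the Dynkin diagram. Choose a path of nodes $1,\dots,k$ with labels $\lambda_1,\lambda_k>0$ and zero labels in between. Let $e_j,f_j$ be the Chevalley generators.

The vectors $v'=f_k\cdots f_1v$ and $v''=f_1\cdots f_kv$ have the same weight. Both are nonzero, because each $f_j$ is applied to a vector of positive weight for the $j$-th copy of $\mathfrak{sl}_2$.

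- If $k\ge3$, then $e_1v'=0$, while $e_1v''$ is a positive multiple of $f_2\cdots f_kv\ne0$.
- If $k=2$, applying $(e_1,e_2)$ to $v'$ and $v''$ gives coefficient pairs $(\lambda_1,\lambda_2+c)$ and $(\lambda_1+c',\lambda_2)$ on $(f_2v,f_1v)$, with $c,c'>0$.

In either case $v'$ and $v''$ are independent. This contradicts multiplicity one. ∎

Two consequences will be used below. Each $M^i_h$ normalizes $L_i$. No nonzero proper subspace of $V_i$ is invariant under all the $M^i_h$.

**Proof of Theorem 4.4.** Let $S'$ be one factor of any decomposition, and group the remaining factors into $S''$. Every element of $G$ is a tensor product on $V=V'\otimes V''$. So $V'$ and $V''$ are irreducible modules of $\bigoplus_i\mathfrak s_i$.

Suppose some $\mathfrak s_i$ acted nontrivially on both. Then $\mathfrak{sl}(V')$ and $\mathfrak{sl}(V'')$ would each contain the self-dual module $\mathfrak s_i$. Their tensor product would contain a nonscalar invariant element of $\operatorname{End}(V)$, contrary to Schur's lemma.

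Let $J$ index the ideals that act on $V'$. They generate $\operatorname{End}(V')$, and they also generate $\bigotimes_{i\in J}\operatorname{End}(V_i)$. Comparing the diagonal matrices in these algebras shows that the functions of $s'$ are exactly the functions of $(s_i)_{i\in J}$. ∎

### A.3 Two planes cannot stay degenerate

**Lemma A.2.** *Let $\beta,\beta'$ be independent row vectors and $k,k'$ independent column vectors for $V_i$. Then some $g\in L_i$ satisfies*

$$(\beta gk)(\beta'gk')-(\beta gk')(\beta'gk)\ne0.\tag{4}$$

*Proof.* Consider the pairs of planes, one in $V_i^*$ and one in $V_i$, for which the left side vanishes for all $g$. They form a closed subset of a product of Grassmannians, invariant under $L_i\times L_i$. Suppose it is nonempty. By (F3), it contains a pair fixed by $B^-\times B$, where $B$ and $B^-$ are opposite Borel subgroups.

Let $\lambda=m\varpi_\alpha$ be the highest weight. A $B$-stable plane is spanned by $v_\lambda$ and a second weight vector, which some simple raising operator sends to a nonzero multiple of $v_\lambda$. Among the simple roots, only $\alpha$ can be subtracted from $\lambda$ to give a weight. So the plane is spanned by $v_\lambda$ and $v_{\lambda-\alpha}$.

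By the same argument, the only $B^-$-stable plane of $V_i^*$ is spanned by the two dual coordinate functionals. For these planes, the left side of (4) equals one at $g=I$. This is a contradiction. ∎

## Appendix B. Proofs of the Aliasing Results

Every outcome has probability at least $\kappa=(\min_{o,s}\Omega(o\mid s))^n$ under every skill and belief. Let $\mathcal T$ be the finite set of tests that depend on $i$.

**Lemma B.1.** *If $i$ is essential, there are a word $f$ and $\eta>0$ with the following property. For any agent and history $h$ with $\delta(hf)\le\eta$, some test in $\mathcal T$ has both of its skills at prior probability at least $\eta$ at $hf$.*

*Proof.* Put $\mu(p)=\max_{(z,z',o^+)\in\mathcal T}\min\{p(z),p(z')\}$. Let $b^*\propto\pi M_u$ be a belief at which every optimal prior has $\mu(p)>0$. By continuity and compactness, there is $\eta>0$ such that

$$\|b-b^*\|_2\le\eta\ \text{ and }\ \mathcal E(b)-I_b(p)\le\eta\quad\Longrightarrow\quad\mu(p)\ge\eta.$$

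Let $f$ consist of $k$ repetitions of the actions defining $P$, with blank observations, followed by $u$. Then $M_f\propto P^kM_u$. Since $P^k\to\mathbf 1\pi$, a large enough $k$ gives $\|b(hf)-b^*\|_2\le\eta$ for every $h$. Now apply (1). ∎

**Proof of Theorem 5.1.** Write $b=b(h)$ and $b'=b(h')$. For $\tau=(z,z',o^+)\in\mathcal T$, abbreviate $\ell=\ell_z(o^+)$ and $\ell'=\ell_{z'}(o^+)$. Define a quadratic form in the matrix $g$:

$$Q_\tau(g)=(b\,gM_f\ell)(b'gM_f\ell')-(b\,gM_f\ell')(b'gM_f\ell).$$

The constants $K_1,K_2,\dots$ below do not depend on the agent, $h$ or $h'$.

**Step 1: every continuation makes one form small.** Let $v$ be a word with $\delta(hvf),\delta(h'vf)\le\varepsilon\le\eta$. The agent has the same memory at $hvf$ and $h'vf$, so it has the same prior and discriminator. By (1) and Pinsker's inequality, both Bayes posteriors are entrywise within $\sqrt{\varepsilon/(2\kappa)}$ of that discriminator.

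Take the test $\tau$ given by Lemma B.1. The $2\times2$ determinant formed by the two posteriors of $z$ and $z'$ has absolute value at most $2\sqrt{2\varepsilon/\kappa}$. By (2), this determinant equals $p(z)p(z')Q_\tau(M_v)$ divided by a product of probabilities. Hence

$$|Q_\tau(M_v)|\le K_1\sqrt\varepsilon .\tag{5}$$

The test may change with $v$. The next step handles this.

**Step 2: one form is small everywhere.** Let $\Gamma$ be the Zariski closure of $G^\circ$ in $\operatorname{End}(V)$. It is irreducible. Let $\mathcal Q$ be the space of quadratic forms restricted to $\Gamma$, and let $D=\dim\mathcal Q$.

We choose words $v_1,\dots,v_{|\mathcal T|D}$ with $M_{v_j}\in G^\circ$ so that evaluation at any $D$ of them gives a basis of $\mathcal Q^*$. Suppose some have been chosen. For each subset of fewer than $D$ of them, pick a nonzero form in $\mathcal Q$ that vanishes on the subset. By irreducibility, the product of these forms is nonzero on $\Gamma$. By density and homogeneity, it is nonzero at some $M_v\in G^\circ$. Take $v$ as the next word.

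Put $W=\{v_jf\}$, and let $\varepsilon$ be the sum in the theorem. If $\varepsilon>\eta$, the theorem holds for any $K\ge2/\eta$. Otherwise one test $\tau$ satisfies (5) at $D$ of the words. Evaluation at any fixed $g\in\Gamma$ is a linear combination of those $D$ evaluations. There are finitely many possible subsets of $D$ words, so

$$|Q_\tau(g)|\le K_2(g)\sqrt\varepsilon\qquad(g\in\Gamma).\tag{6}$$

**Step 3: isolating subsystem $i$.** Let $c\propto\pi M_u$ be a steady belief witnessing that $\tau$ depends on $i$. Put $N=M_u^{-i}(M_f^{-i})^{-1}$.

The closure $\Gamma_{-i}$ of the group $\mathbb C^\times\bigotimes_{j\ne i}L_j$ is a cone closed under multiplication and under conjugation by $N$. It contains the limit $\Pi=\mathbf 1\pi_{-i}$ of the powers of $P^{-i}$. By irreducibility of the representation, the group has an element $g_0$ with $\pi_{-i}g_0N^{-1}\mathbf 1\ne0$. Then $\Pi g_0(N^{-1}\Pi N)$ is a nonzero multiple of $\Pi N$. Therefore

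$$R=\mathbf 1\,c_{-i}\,(M_f^{-i})^{-1}\in\Gamma_{-i},$$

and $g\otimes R\in\Gamma$ for every $g\in L_i$.

Let $\tilde\ell,\tilde\ell'\in V_i$ be the averages of $\ell,\ell'$ over $s_{-i}\sim c_{-i}$. They are not proportional, by the choice of $c$. Put $k=M^i_f\tilde\ell$ and $k'=M^i_f\tilde\ell'$. Direct substitution gives

$$Q_\tau(g\otimes R)=(b_igk)(b_i'gk')-(b_igk')(b_i'gk).$$

**Step 4: conclusion.** The right side is linear in $b_i\wedge b_i'$. By Lemma A.2 and compactness of the Grassmannian, there are a finite subset of $L_i$ and $K_3$, depending only on $\tau$, such that

$$\|b_i\wedge b_i'\|\le K_3\max_g|Q_\tau(g\otimes R)|,$$

where $g$ ranges over that subset. Contracting $b_i\wedge b_i'$ with $\mathbf 1$ gives $b_i'-b_i$. So (6) yields $\|b_i-b_i'\|_2\le K_4\sqrt\varepsilon$. ∎

**Proof of Corollary 5.2.** Let $H'_t$ be a conditionally independent copy of $H_t$ given $\phi(H_t)$. The left side equals $\frac12\mathbb E\|b_i(H_t)-b_i(H_t')\|_2^2$. By Theorem 5.1, this is at most $K\sum_{v\in W}\mathbb E\,\delta(H_tv)$. After any history, the word $v$ occurs with probability at least $(\rho\min\Omega)^{|v|}$. Hence $\mathbb E\,\delta(H_tv)\le(\rho\min\Omega)^{-|v|}\,\mathbb E\,\delta(H_{t+|v|})$. ∎

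**Proof of Proposition 5.3.** The preceding proofs use the distinctness of observation distributions only through Lemma A.1. It therefore suffices to show that $G=GL(V)$ for almost all dynamics.

Fix a nonscalar $Y=\log D_o$, which lies in $\mathfrak g$ as before, and one transition matrix $T$. We claim that the following hold for almost every $T$, where $d=|S|$.

1. The eigenvalues $1,\lambda_2,\dots,\lambda_d$ are distinct, and $\lambda_2,\dots,\lambda_d$ are nonzero and multiplicatively independent.
2. In the eigenbasis $v_1=\mathbf 1,v_2,\dots,v_d$, the entries $Y_{l1}$ and $Y_{1l}$ are nonzero for all $l\ge2$.

After symmetrizing over the order of the eigenvalues, failure is described by countably many polynomial equations in $T$. It is enough to check that none holds identically on complex matrices with $T\mathbf 1=\mathbf 1$. The remaining eigenvalues and eigenvectors of such a matrix can be chosen freely, which settles item 1. A nonscalar diagonal matrix has neither $\mathbf 1$ as a right eigenvector nor the uniform distribution as a left eigenvector. So each entry in item 2 is a nonzero rational function of the basis, and so is their product.

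By item 1, the matrices $cT^k$ are dense in the full diagonal torus of the eigenbasis. Hence $\mathfrak g$ contains the matrix unit $E_{kl}$ whenever $Y_{kl}\ne0$. By item 2, these units and the diagonal matrices generate $\mathfrak{gl}(V)$. ∎

## Appendix C. Proofs of the Invariance Results

Here $o^+=o_{1:n}$.

**Lemma C.1.** *If no test of the skills $z,z'$ depends on $i$, then $M^i_{u(z,o^+)}\mathbf 1=M^i_{u(z',o^+)}\mathbf 1$ for every $o^+$.*

*Proof.* The two vectors are proportional, with some ratio $c(o^+)$. We prove the following by downward induction on $t$: $c$ depends only on $o_{1:t}$, and it is also the ratio of the two vectors built from the length-$t$ prefixes of the words. This holds for $t=n$.

Assume it for $t$, and fix $o_{1:t-1}$. Let $N,N'$ be the two matrix products up to and including the $t$-th transition. They are invertible and do not depend on $o_t$. Each positive vector $\omega_i(o_t,\cdot)$ is an eigenvector of $N'^{-1}N$ with eigenvalue $c(o_{1:t})$.

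Fixing $s_{-i}$ in $\sum_o\Omega(o\mid s)=1$ writes $\mathbf 1$ as a positive combination of all these vectors. So $\mathbf 1$ has a nonzero component in every eigenspace that occurs. But $\mathbf 1\propto\omega_i(\bot,\cdot)$ is itself an eigenvector. Hence only one eigenvalue occurs, and $N\mathbf 1=cN'\mathbf 1$. Since $T^i_a\mathbf 1=\mathbf 1$, this is the claim for $t-1$. At $t=0$ it gives $c=1$. ∎

**Lemma C.2.** *Let $E$ be detachable and $b$ steady. Then $\mathcal E(b)\ge\mathcal E_X(b_X)$. If $p$ probes no subsystem in $E$, then $I_b(p)\le\mathcal E_X(b_X)$.*

*Proof.* The first claim follows by using skills that read only $\bar o$ and applying data processing.

For the second, the outcome law of $z$ factors as

$$P_z(o^+)=P^X(\bar o^+\,\|\,a)\;R(o^+\,\|\,a).$$

Here $a$ is the action sequence of $z$ along $o^+$. The two factors are the matrix products built from $(b_X,T^X,\Omega_X)$ and $(b_E,T^E,\Omega_E)$. By Lemma C.1, the second factor is the same function $R(o^+)$ for all $z$ in the support of $p$. For fixed $\bar o^+$ it sums to one, as one sees by summing out the last observation first.

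Let $\nu$ be the capacity-achieving outcome law of the environment $X$. The optimality conditions for channel capacity give $\mathrm{KL}(P_{\bar z}\,\|\,\nu)\le\mathcal E_X(b_X)$ for every skill $\bar z$ of that environment. Using $\nu(\bar o^+)R(o^+)$ as a reference law,

$$I_b(p)\le\max_{z:\,p(z)>0}\mathrm{KL}(P_z\,\|\,\nu R)=\max_{z:\,p(z)>0}\mathbb E_z\log\frac{P^X(\bar O^+\,\|\,A)}{\nu(\bar O^+)}.$$

Generate the initial state, transitions and readings of $E$ from a random seed independent of the randomness of $X$. Given the seed, $z$ acts as a deterministic skill $\bar z$ of $X$. The conditional expectation above is then $\mathrm{KL}(P_{\bar z}\,\|\,\nu)\le\mathcal E_X(b_X)$. ∎

**Proof of Theorem 5.4.** Lemma C.2 gives $1\Rightarrow2$, and Theorem 5.1 gives $2\Rightarrow3$.

Suppose 1 fails. Then an optimal agent for the environment without $i$ is optimal in $\mathcal M$, and it reads only $\bar o$. By (A2), some $\Omega_E(o\mid\bar o,\cdot)$ is nonconstant. These vectors sum to $\mathbf 1$ over the observations with the same $\bar o$, so two of them are not proportional. The corresponding one-step histories have the same representation but different beliefs on $S_i$. So 3 fails. ∎

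**Proof of Corollary 5.5.** No prior probes an uncontrollable subsystem, so Lemma C.2 gives $\mathcal E=\mathcal E_X$. The belief $b_X$ can be updated recursively, and it determines an optimal prior and discriminator for $X$. Thus some optimal agent has $\phi=b_X$.

Since $b_X=\bigotimes_{i\in X}b_i$, it remains by Theorem 5.1 to show that each $i\in X$ is essential. Let $\mathcal E_i$ be the empowerment of subsystem $i$ alone.

Choose $a,a'$ with $T^i_a\ne T^i_{a'}$. By irreducibility, the steady marginals span $V_i^*$. So $b_i(T^i_a-T^i_{a'})\ne0$ for some steady $b$. The spaces $\operatorname{span}\{M^i_u\mathbf 1:|u|\le k\}$ grow strictly until they become invariant, so they equal $V_i$ by $k=|S_i|-1$. Hence some word $u$ with $|u|\le n-1$ satisfies

$$b_i(T^i_a-T^i_{a'})M^i_u\mathbf 1\ne0.$$

The words $(a,\bot)u$ and $(a',\bot)u$ then exhibit two open-loop skills with different outcome laws. Thus $\mathcal E_i(b_i)>0$.

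Running skills independently on separate actuators gives $\mathcal E(b)\ge\mathcal E_i(b_i)+\mathcal E_{X\setminus i}(b_{X\setminus i})$. The last term is zero if $X=\{i\}$. The group $E\cup\{i\}$ is detachable. By Lemma C.2, a prior that does not probe $i$ attains at most that last term, so it is not optimal. ∎

## Appendix D. Proofs of the Identifiability Results

Primes now refer to $\mathcal M'$. Take $f$ and $\mathcal T$ from Appendix B. For $\tau=(z_1,z_2,o^+)$, write $\ell_t=\ell_{z_t}(o^+)$ and define

$$Q_\tau(g,g')=(b_0gM_f\ell_1)(b_0'g'M'_f\ell'_2)-(b_0gM_f\ell_2)(b_0'g'M'_f\ell'_1).$$

**Lemma D.1.** *Use the sequence objective, or suppose that both environments consist of one subsystem and have equally many states. If*

$$\prod_{\tau\in\mathcal T}Q_\tau(M_v,M_v')=0\quad\text{for every word }v,\tag{7}$$

*then $\mathcal M'$ contains a copy of subsystem $i$.*

*Proof.* **Step 1: a common simple group.** Let $\mathcal G$ be the closure in $GL(V)\times GL(V')$ of the pairs $(cM_h,c'M'_h)$. Since $\mathcal G^\circ$ is irreducible, (7) implies that one form $Q_\tau$ vanishes on all of $\mathcal G^\circ$.

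The traceless pairs in the Lie algebra of $\mathcal G$ form a subalgebra of $\mathfrak s\oplus\mathfrak s'$ that projects onto both summands. Its radical projects to zero in each, so it is semisimple. Exactly one of its simple ideals, $\mathfrak l$, maps onto $\mathfrak s_i$. In $\mathfrak s'$, the image of $\mathfrak l$ is zero or a single simple ideal $\mathfrak s'_j$. The group $\mathcal G$ normalizes $\mathfrak l$, because $G$ normalizes $\mathfrak s_i$. Let $\Lambda$ be the simply connected group with Lie algebra $\mathfrak l$.

Concatenating the two mixing action sequences gives one whose transition product is positive in both environments. After taking a power, call these products $(P,P')\in\mathcal G^\circ$. In this proof, $\pi$ and $\pi'$ denote their stationary distributions.

Evaluate $Q_\tau$ at $(P,P')^kg$ with $g\in\Lambda$, and let $k\to\infty$. Let $k_1,k_2$ be the factors in $V_i$ of $M_f\ell_1,M_f\ell_2$. They are not proportional. Since $\pi_i\Lambda$ spans $V_i^*$, the ratio $\pi_igk_1/\pi_igk_2$ is nonconstant. Therefore $\Lambda$ cannot act trivially on $V'$, and the subsystem $j$ exists. With $k_1',k_2'$ the corresponding factors in $V'_j$, we obtain an identity of nonconstant rational functions on $\Lambda$:

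$$\frac{\pi_i\,g\,k_1}{\pi_i\,g\,k_2}=\gamma\,\frac{\pi'_j\,g\,k'_1}{\pi'_j\,g\,k'_2}.\tag{8}$$

The constant $\gamma>0$ collects the other subsystems.

**Step 2: a common Borel subgroup.** Some $p\in\Lambda$ acts as a multiple of $P^i$ on $V_i$ and as a multiple of $P'^{\,j}$ on $V'_j$. Put its semisimple part $p_s$ in a maximal torus. Choose the positive roots so that $|\xi(p_s)|\ge1$ for each positive root $\xi$. In either module, the highest weight then has maximal modulus at $p_s$.

By the Perron–Frobenius theorem, the eigenvalue of maximal modulus is unique and simple. So $\mathbf 1$ is a highest weight vector in both modules, for the same Borel subgroup $B$. The rows $\pi_i$ and $\pi'_j$ are the dual coordinate functionals. By Lemma A.1, the two highest weights have the forms $m\varpi_\alpha$ and $m'\varpi_{\alpha'}$.

**Step 3: $\alpha=\alpha'$.** The left side of (8) is unchanged when $g$ is multiplied on the left by an element stabilizing the line $\mathbb C\pi_i$. This stabilizer is the maximal parabolic subgroup attached to $\alpha$ that contains $B^-$. The right side has the same invariance for $\alpha'$. If $\alpha\ne\alpha'$, these subgroups generate $\Lambda$, and (8) would be constant.

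**Step 4: $m=m'$.** If both environments are single subsystems of equal size, this follows because the dimension increases strictly with $m$, by Weyl's formula.

For the sequence objective, $k_t=M^i_{u_t}\mathbf 1$ and $k'_t=M'^{\,j}_{u_t}\mathbf 1$, with the same word $u_t$ in both environments. Conjugation by $(M_{u_t},M'_{u_t})$ carries the Lie algebra of $B$ to a Borel subalgebra that stabilizes the lines of both $k_t$ and $k_t'$. By (F4), there is $x_t\in\Lambda$ with $k_t\propto x_t\mathbf 1$ in $V_i$ and $k_t'\propto x_t\mathbf 1$ in $V_j'$.

Let $\Delta(g)$ be the diagonal matrix entry of $g$ at the highest weight in the module of highest weight $\varpi_\alpha$. The module $V_i$ is generated by the highest weight vector of the $m$-th tensor power of that module. Hence $\pi_ig\mathbf 1=\Delta(g)^m$, and likewise $\pi'_jg\mathbf 1=\Delta(g)^{m'}$. With $r(g)=\Delta(gx_1)/\Delta(gx_2)$, identity (8) says that $r^{m-m'}$ is constant. Since $r$ is nonconstant, $m=m'$.

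**Step 5: the isomorphism relabels states.** There is now an isomorphism $\Phi:V_i\to V'_j$ of $\Lambda$-modules with $\Phi\mathbf 1=\mathbf 1$. For each word $h$, the matrices $M^i_h$ and $\Phi^{-1}M'^{\,j}_h\Phi$ induce the same automorphism of $\mathfrak l$. By Schur's lemma they are proportional.

Taking $h=(a,\bot)$ gives $T'^{\,j}_a=\Phi T^i_a\Phi^{-1}$, where the constant is one because both sides fix $\mathbf 1$. Taking $h=(a,o)$ then gives

$$\operatorname{diag}\omega'_j(o,\cdot)\ \propto\ \Phi\,\operatorname{diag}\omega_i(o,\cdot)\,\Phi^{-1}.$$

By (A2), the joint eigenspaces of each family of diagonal matrices are the coordinate lines. So $\Phi$ maps coordinate lines to coordinate lines. Since $\Phi\mathbf 1=\mathbf 1$, it is a permutation matrix. ∎

**Proof of Theorem 5.6.** (a) At each history $vf$, Lemma B.1 gives a test $\tau\in\mathcal T$ whose skills have positive prior probability. The two environments give the same posterior for this prior. By (2), $Q_\tau(M_v,M'_v)=0$. So (7) holds and Lemma D.1 applies. This also proves the last sentence of the theorem.

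(b) The left side of (7) is a polynomial $R_v$ in the parameters of $\mathcal M'$. By Hilbert's basis theorem, finitely many words $v$ define the common zero set of all the $R_v$. Let $\mathcal Z$ be the intersection of that set with $\mathcal K$. It contains $\mathcal M$, and by Lemma D.1 each of its members contains a copy of subsystem $i$.

Use the histories $vf$ for these finitely many words. We may assume $\varepsilon\le\min(\eta,1)$, since $\mathcal K$ is bounded. The two Bayes posteriors then differ entrywise by at most $\sqrt{\varepsilon/(2\kappa)}+\varepsilon$. As in (5), one factor of each $R_v$ is $O(\sqrt\varepsilon)$. The other factors have absolute value at most one. Hence $\sum_vR_v^2=O(\varepsilon)$.

Łojasiewicz's inequality states that, on a compact semialgebraic set, the distance to the nonempty zero set of a continuous semialgebraic function is at most a constant times a positive power of the function's absolute value (Bochnak et al., 1998, §2.6). Applying it to $\sum_vR_v^2$ gives $\operatorname{dist}(\mathcal M',\mathcal Z)\le K\varepsilon^\theta$. ∎

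**Proof of Corollary 5.7.** The connected components form a decomposition. We show that it is the finest one.

For a feature $l$, take an observation in which its sensor gives an informative reading and all other sensors are blank. The log-likelihood takes two values and determines the feature. It is also a sum of functions of separate subsystems. Such a sum takes at least three values if two summands are nonconstant. So feature $l$ is a function of one subsystem.

The features together are in bijection with the state, so each subsystem is a block of features. By (3), no edge joins different blocks. The blocks are therefore unions of components. By Theorem 4.4, they are the components.

For the second claim, Theorem 5.6 gives a relabeling that preserves the transitions and preserves each likelihood up to scale. Apply it to the observations with a single nonblank reading. They show that the two subsystems contain the same features, and that the relabeling preserves each feature up to exchanging its values. The directed edges and their probabilities are determined by the common transition matrices. ∎
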